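# A Short Proof of the $O(m\sqrt K)$ Bound for Uncapacitated Network Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feder proved that a maximum flow of value $K\ge1$, in a network with $m$ edges of infinite capacity and with integer supplies and demands, can be found in $O(m\sqrt K+K\log^2 m)$ time. We give a shorter proof, which yields a deterministic $O(m\sqrt K)$ bound for every $K\ge 1$. The algorithm stores its flow on copies of the vertices and merges copies that have the same distance label. At most two copies of each vertex survive the merging. The only nonelementary tool is the standard dynamic-tree data structure. If a cover of the network by $w$ disjoint paths is given, scaling improves the bound to $O(\min(\sqrt K,w)\,m\log(K/w^2+2))$.

**Key Words.** Network flow, Blocking flow, Dynamic trees.

## 1. Introduction

Consider a network with $m$ edges of infinite capacity, integer supplies and demands at the vertices, and maximum flow value $K\ge1$. The main theorem of Feder [4, Theorem 3.1] is that a maximum flow can be computed in $O(m\sqrt K+K\log^2m)$ time, which is $O(m\sqrt K)$ when $K=O(m^2/\log^4m)$. It underlies his algorithms for bipartite weighted 2-satisfiability and his $O(m^{1.5})$ algorithm for egalitarian stable marriage. This paper gives a simpler proof of the theorem, and the term $K\log^2m$ disappears along the way.

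Feder runs the phases of Dinic [3] and Hopcroft and Karp [9] on an implicit transitive closure, recording the flow as a weighted set of supply–demand pairs. Much of his work goes into handling these pairs. Each augmenting path must report the pairs it creates, and their total number must be estimated. To keep the set sparse he cancels its cycles, using dynamic trees modified to treat even and odd depths separately. Flows on the actual edges are recovered by running the algorithm again.

We also work in phases, but we never form pairs. The flow added in a phase is written on a fresh copy of the graph. In the next phase, copies of a vertex are merged if they are equally far from the source. A short argument shows that the copies of a vertex have at most two different distances, so the record always has size $O(m)$. A phase that gains $h$ units of flow then takes $O(m\log 2h)$ time, and a single count shows that these logarithms sum to $O(\sqrt K)$. The algorithm needs no estimate of $K$, and it produces edge flows directly.

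Several ingredients are borrowed. The use of edge lengths 0 and 1 follows Feder, and the bound on the missing flow is a cut form of the Hopcroft–Karp argument. Dynamic trees and their use for blocking flows are due to Sleator and Tarjan [11]. Limiting the tree size is an idea of Goldberg and Tarjan [8], and Feder already matches this limit to the flow expected in a phase. We find the limit by repeated squaring, a device familiar from output-sensitive algorithms such as Chan's [1]. The ingredient that we have not seen elsewhere is the representation of the flow on merged copies.

General flow algorithms have improved greatly since 1994. For polynomially bounded data, the algorithm of Goldberg and Rao [7] already beats $m\sqrt K$ in the range of $K$ that Feder left open. Almost-linear time was reached by Chen *et al.* [2] (see also Li and Wice [10]), and a recent preprint of Wice [13] gives near-linear expected time. We therefore claim no speed record for large $K$. The last three algorithms rely on much heavier machinery than ours, and none of the four stated bounds implies $O(m\sqrt K)$ when $K$ is very small.

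Section 2 fixes terminology and states the facts we use. Section 3 treats blocking flows, and Section 4 proves the main theorem. Section 5 combines it with scaling to get the bound for networks of small width that Feder proposed in [4, Section 10]. Section 6 closes with a question.

## 2. Flow Problems and Dynamic Trees

An *uncapacitated network* is a directed graph $G$ with $m$ edges and no isolated vertices, together with a nonnegative integer *supply* and *demand* at each vertex. A *flow* puts a nonnegative integer on each edge. At each vertex it also *draws* an integer amount between zero and the supply, and *delivers* an integer amount between zero and the demand. Inflow plus the amount drawn must equal outflow plus the amount delivered. The *value* of the flow is the total amount drawn, and $K$ is the largest possible value. A graph search recognizes the case $K=0$, so we assume $K\ge1$. Arithmetic operations have unit cost, and logarithms are to base 2.

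A vertex set $X$ is *closed* if no edge leaves it. Its *capacity* $c(X)$ is the total supply outside $X$ plus the total demand inside $X$. Every unit of flow either starts outside $X$ or ends inside $X$, so $K\le c(X)$. By the max-flow min-cut theorem [5], equality holds for some closed set.

Two standard steps, also taken in [4], put the network in a convenient form. First, contract the strong components in $O(m)$ time [12], adding up supplies and demands. A flow in the contracted network can be expanded in $O(m)$ time. In each component, share out the amounts drawn and delivered among its vertices, collect everything that arrives at one root along an in-tree, and distribute it along an out-tree. Second, move each positive supply to a new vertex with a single edge into the old one, and each positive demand to a new vertex with a single edge from the old one.

The result is a *normal* network of size $O(m)$. It is acyclic, no edge enters the set $A$ of supply vertices, and no edge leaves the set $B$ of demand vertices. The sets $A$ and $B$ are disjoint, and the other vertices are called *inner*.

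We also use ordinary networks with a source $s$, a sink $t$, and edge capacities. An $s$–$t$ flow in such a network is *blocking* if it saturates some edge of every $s$–$t$ path.

*Dynamic trees* [11] maintain a forest of rooted trees whose edges have costs and point toward the roots. The operations are:

- create an isolated vertex;
- link a root to a vertex of another tree, by an edge of given cost;
- cut an edge and report its cost;
- given a vertex $v$, find its root, find a cheapest edge (with its cost) on the path from $v$ to the root, or add a number to all costs on that path.

Starting from the empty forest, $r$ operations involving at most $q\ge2$ vertices take $O(r\log q)$ time.

## 3. Blocking Flow when the Value Is Small

We are given an acyclic network with $m$ edges, $n=O(m)$ vertices, finite positive integer capacities, and at least one $s$–$t$ path. We use the usual greedy method, which keeps the unused capacity of each edge.

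To *prune* the network, delete all saturated edges. Then repeatedly delete any vertex other than $t$ that has no outgoing edge, together with the edges entering it. This never destroys an $s$–$t$ path of unsaturated edges. After pruning, each remaining vertex other than $t$ has a *current edge*, the first remaining edge on its list of outgoing edges. If $s$ remains, the current edges lead from $s$ to $t$. We *augment* by sending as much as possible along that path, and prune again. When $s$ is deleted, the flow is blocking. Let $h$ be its value. Each augmentation sends at least one unit and deletes at least one edge.

Group the augmentations into *rounds* with parameters $q=2,4,16,256,\ldots$, each the square of the one before. A round performs $q$ augmentations, or fewer if the algorithm ends. At the start of a round, split a topological order of the vertices into $\lceil n/q\rceil$ intervals of at most $q$ vertices. For each interval, keep the current edges with both ends in it in a dynamic forest, with unused capacities as costs. All other unused capacities are stored explicitly.

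An augmenting path visits the intervals in order. It therefore consists of at most $\lceil n/q\rceil$ tree paths, each ending at a root, joined by single edges. Finding its least unused capacity and subtracting that amount takes $O(\lceil n/q\rceil)$ operations. To locate the saturated edges of a tree path, find its cheapest edge. If the cost is zero, cut that edge and repeat on the two resulting tree paths. This adds $O(1)$ operations per saturated edge. Then prune, cutting any tree edges that are deleted, and link the new current edges that lie inside intervals.

A current edge stays current until it is deleted, so each edge is linked and cut at most once in a round. This count includes building the forests at the start and cutting all their edges at the end to read off the costs. The number of operations in a round is thus
$$O\bigl(m+\min(q,m)\lceil n/q\rceil\bigr)=O(m),$$
and the round takes $O(m\log q)$ time. Since $\log q$ doubles from round to round, the bound for the last round dominates the sum. If that round has $q>2$, then the previous one made $\sqrt q$ augmentations, and so $q\le h^2$. We have proved:

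**THEOREM 3.1.** *In an acyclic network with $m$ edges, finite positive integer capacities, and an $s$–$t$ path, an integer blocking flow can be found in $O(m\log 2h)$ time, where $h\ge1$ is the value of the flow returned.*

If the edges leaving $s$ have finite capacities, we may allow infinite capacities elsewhere. Replace each of them by an integer larger than the total capacity leaving $s$. Such an edge is never saturated.

## 4. Maximum Flow by Merging Copies

Let $G$ be a normal network with $m$ edges. We keep the flow on a separate graph.

A *lifted flow* $F$ is a directed graph, possibly with parallel edges, that has a positive integer on each edge. Its vertices are those of $A\cup B$ and any number of *copies* of inner vertices. A vertex of $A\cup B$ counts as its own only copy. Each edge of $F$ is a copy of an edge $(u,v)$ of $G$, and runs from a copy of $u$ to a copy of $v$. Inflow must equal outflow at each copy of an inner vertex. The outflow at a vertex of $A$ is at most its supply, and the inflow at a vertex of $B$ is at most its demand. Isolated copies of inner vertices are always discarded.

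Write $|F|$ for the total outflow from $A$. Adding up the values on the copies of each edge gives a flow of value $|F|$ in $G$. Since $G$ is acyclic, so is $F$. Hence $F$ is a sum of $|F|$ unit paths from $A$ to $B$, and every copy of an inner vertex lies on one of them. These paths are used only in the analysis.

The *search network* $N(F)$ has the vertices of $G$ and of $F$, which share only $A\cup B$, and also a source $s$ and a sink $t$. Its edges are:

- the edges of $G$, with infinite capacity;
- the reversal of each edge of $F$, with the value of that edge as its capacity;
- an edge $(s,a)$ for each $a\in A$ with unused supply, and an edge $(b,t)$ for each $b\in B$ with unmet demand, with these amounts as capacities.

A reversed edge that enters $A$ has length 1. All other edges have length 0. Let $d(x)$ be the distance from $s$ to $x$, possibly infinite.

**LEMMA 4.1.** *For every lifted flow $F$:*

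(a) *If $F$ has a path from $a\in A$ to $b\in B$, then $d(a)\le d(b)+1$.*

(b) *If $x$ is a copy in $F$ of an inner vertex $v$, then $d(x)\le d(v)\le d(x)+1$.*

(c) *Every cycle of $N(F)$ has positive length.*

PROOF. (a) The reversed path has length 1.

(b) Take a path of $F$ through $x$, from $a\in A$ to $b\in B$. It is a copy of a path of $G$ through $v$. Going from $v$ forward in $G$ to $b$, and then backward in $F$ to $x$, has length 0. Going from $x$ backward in $F$ to $a$, and then forward in $G$ to $v$, has length 1.

(c) A cycle avoids $s$ and $t$. Since $G$ and $F$ are acyclic, somewhere on the cycle a reversed edge is followed by an edge of $G$. They meet in $A\cup B$, and hence in $A$, because no edge of $G$ leaves $B$. That reversed edge has length 1. □

Every edge $(x,y)$ of $N(F)$ satisfies
$$d(y)\le d(x)+\operatorname{length}(x,y).\tag{$*$}$$
Call the edge *tight* if the two sides are finite and equal. The algorithm starts with the zero flow and repeats the following *phase*.

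1. Compute $d$. If $d(t)=\infty$, stop and output the flow in $G$ given by $F$.
2. Merge copies of the same vertex that have the same label $d$, keeping that label. Merge parallel copies of the same edge, adding their values.
3. Find a blocking flow $g$ in the network of tight edges of $N(F)$.
4. Decrease the value of each edge of $F$ by the flow $g$ on its reversal. Add to $F$ a fresh copy of $G$, sharing only $A\cup B$, and give each of its edges the value that $g$ has on the original. Discard edges of value zero.

The last execution of step 1, which stops the algorithm, is not counted as a phase. The value of $g$ is the *gain* of the phase.

**LEMMA 4.2.** *Each phase has gain $h\ge1$ and takes $O(m\log 2h)$ time. It produces a lifted flow of value $|F|+h$ with at most $5m$ edges, and it increases the distance from $s$ to $t$.*

PROOF. By induction $N(F)$ has size $O(m)$, so step 1 takes $O(m)$ time by breadth-first search with lengths 0 and 1. By Lemma 4.1(b), the label of a copy $x$ of $v$ is determined by one bit, namely whether $d(x)=d(v)$. Using these bits as indices, step 2 takes $O(m)$ time. It leaves at most two copies of each vertex and four of each edge. Step 4 takes $O(m)$ time and adds at most $m$ edges.

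Merging gives a lifted flow of the same value. It preserves $(*)$, and it turns a shortest $s$–$t$ path into a walk of tight edges. A cycle of tight edges would have length 0, contrary to Lemma 4.1(c). Hence Theorem 3.1 applies in step 3, and gives $h\geq1$ and the time bound.

In $N(F)$, an inner vertex of $G$ meets only edges of $G$, and a copy of an inner vertex meets only reversed edges. Conservation of $g$ therefore gives conservation at all old and fresh copies after step 4. It also shows that the outflow of $F$ at $a\in A$ grows by exactly $g(s,a)$, and that the inflow at $b\in B$ grows by exactly $g(b,t)$, where absent edges carry zero. The result is thus a lifted flow of value $|F|+h$.

For the last claim, keep the old labels $d$ and give the fresh copy of each $v$ the label $d(v)$. A fresh edge of positive value is a copy of a tight edge of $G$, so its two ends have equal labels. Thus $(*)$ holds throughout the new search network, and an $s$–$t$ path of length at most the old $d(t)$ must consist of tight edges.

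Suppose such a path uses the reversal of a fresh edge. It must then follow reversals of fresh edges until it enters $A$. The edge on which it enters has length 1 and equal labels at its ends, so it is not tight. The path therefore uses only tight edges that were present in step 3 and were not saturated by $g$. This is impossible, since $g$ is blocking. □

**LEMMA 4.3.** *If $d(t)\ge j$ for an integer $j\ge0$, then $K-|F|\le K/(j+1)$.*

PROOF. For $0\le i<j$, let $X_i$ be the set of vertices $v$ of $G$ with $d(v)\le i$. It is closed, because the edges of $G$ have length 0. All supply outside $X_i$ is used, because a vertex with unused supply has distance 0. All demand inside $X_i$ is met, because $d(t)>i$.

Split $F$ into unit paths. Then $c(X_i)$ is the number of paths that start outside $X_i$ plus the number that end inside $X_i$. If $p_i$ paths do both, we get
$$K\le c(X_i)\le |F|+p_i.$$
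A path from $a$ to $b$ is counted in $p_i$ only if $d(b)\le i<d(a)$. By Lemma 4.1(a), this happens for at most one $i$. Summing over $i$ gives $j(K-|F|)\le|F|$, which is equivalent to the claim. □

When the algorithm stops, Lemma 4.3 holds for every $j$, so the flow is maximum.

It remains to add up the costs of the phases. After $j$ phases we have $d(t)\ge j$, so all later gains total at most $K/(j+1)$. Given $z\ge1$, take $j=\lfloor\sqrt{K/z}\rfloor$. The number of phases with gain at least $z$ is then at most
$$j+\frac{K}{(j+1)z}\le 2\sqrt{K/z}.$$
Writing $h_1,h_2,\ldots$ for the gains, we obtain
$$\sum_i\bigl(1+\lfloor\log h_i\rfloor\bigr)=\sum_{k\ge0}\#\{i:h_i\ge2^k\}\le\sum_{k\ge0}2\sqrt{K/2^k}<7\sqrt K .$$
Together with Lemma 4.2, this proves the main result.

**THEOREM 4.1.** *In an uncapacitated network with $m$ edges, integer supplies and demands, and maximum flow value $K\ge1$, a maximum flow, including its value on every edge, can be computed deterministically in $O(m\sqrt K)$ time.*

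The proof works equally well from any initial flow, written on one copy of $G$. The amounts drawn and delivered at the vertices of $A$ and $B$ never decrease. This lets us treat edge capacities by the standard reduction used in [4].

Consider an $s$–$t$ network whose finite capacities sum to $C$. If its maximum flow value is finite, then that value is at most $C$. Give $s$ supply $C$ and $t$ demand $C$. Replace each edge $(u,v)$ of finite capacity $c$ by uncapacitated edges $(u,x)$, $(y,x)$, $(y,v)$, where $x$ is a new vertex of demand $c$ and $y$ is a new vertex of supply $c$. A flow that uses all the new supplies and meets all the new demands carries the same amount, at most $c$, on $(u,x)$ and $(y,v)$. Such flows of value $C+\nu$ correspond exactly to $s$–$t$ flows of value $\nu$. If we start with $c$ units on each $(y,x)$, the algorithm returns a maximum flow of this kind, and $K\le 2C$.

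**COROLLARY 4.1.** *Suppose an $s$–$t$ network has $m$ edges, its finite capacities are positive integers with sum $C\ge1$, and its maximum flow value is finite. Then a maximum flow can be computed in $O(m\sqrt C)$ time.*

## 5. Maximum Flow when a Path Cover Is Given

A network has *explicit width* $w$ if we are given $w$ vertex-disjoint paths in its transitive closure that cover all vertices. As in [4], the edges of these paths are regarded as edges of $G$. We do not assume here that $G$ is normal. Feder obtained an $O(wm\log K)$ bound by capacity scaling (see also Gabow [6]) on an auxiliary network whose capacities are partial sums along the paths. He noted that an unrestricted $O(m\sqrt K)$ bound would improve it. We carry this out, applying his scaling directly to the partial sums.

For a path $u_1,\ldots,u_r$ of the cover and $0\le i\le r$, let $S_i$ be the total supply of $u_1,\ldots,u_i$, and let $D_i$ be the total demand of $u_{i+1},\ldots,u_r$. Let $G_k$ be the network on the same graph in which these sums are $\lfloor S_i/2^k\rfloor$ and $\lfloor D_i/2^k\rfloor$. Let $K_k$ be its maximum flow value.

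A closed set meets each path in a possibly empty final segment $u_{i+1},\ldots,u_r$, and that path contributes $S_i+D_i$ to its capacity. Its capacity in $G_k$ is therefore a sum of $2w$ rounded numbers, and exceeds twice its capacity in $G_{k+1}$ by an amount between 0 and $2w$. Taking minima over closed sets gives
$$2K_{k+1}\le K_k\le 2K_{k+1}+2w.$$

Now double a maximum flow of $G_{k+1}$. On a path of the cover, let $Z_i$ be the amount it draws from $u_1,\ldots,u_i$, so that $Z_i\le\lfloor S_i/2^k\rfloor$. Change the amounts drawn so that these sums become
$$Z_i'=\min\bigl(Z_r,\lfloor S_i/2^k\rfloor\bigr).$$
The new amounts respect the individual supplies of $G_k$ and have the same total. Since $Z_i'\ge Z_i$, we can restore conservation by adding $Z_i'-Z_i$ units to each edge $(u_i,u_{i+1})$. Treat the demands symmetrically, working from the other end of the path. This gives a flow of value $2K_{k+1}$ in $G_k$. At most $2w$ ordinary augmenting-path searches make it maximum, in $O(wm)$ time.

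To get started, run the algorithm of Theorem 4.1 on $G_0,G_1,\ldots$ in turn until a run finishes. Allow each run $O(wm)$ steps, enough for any network on this graph whose maximum flow value is at most $w^2$. If $K\le w^2$, the first run finishes in $O(m\sqrt K)$ time. Otherwise, since $K_k\le K/2^k$, a run finishes for some $k\le\lceil\log(K/w^2)\rceil$. Then $k$ doubling steps lead back to $G_0=G$, and the total time is $O((k+1)wm)$.

**THEOREM 5.1.** *In an uncapacitated network with $m$ edges, integer supplies and demands, explicit width $w$, and maximum flow value $K\ge1$, a maximum flow can be computed in $O(\min(\sqrt K,w)\,m\log(K/w^2+2))$ time.*

## 6. Conclusion and Open Problems

The phases of the matching algorithm do not need to know which supply serves which demand. They need only enough of that information to keep the distance labels valid, and two copies of each vertex are enough to hold it.

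Dynamic trees enter only through Theorem 3.1, which is stronger than we need. At most $2\sqrt{K/z}$ phases gain $z$ or more. Hence any blocking-flow routine that runs in $O(mh^\alpha)$ time, for a fixed $\alpha<1/2$, would also give the $O(m\sqrt K)$ bound. We leave open whether some routine with a shorter description than Section 3, using only arrays and lists, achieves this.
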